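# Variational Bayes Can Outperform Exact Bayes in the Estimation of Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the variational Bayes estimator of the mixing coefficients of $m$ known densities with the exact posterior mean that it approximates. Both use the Dirichlet prior $\mathcal D(a,\dots,a)$. The criterion is the squared Hellinger risk of the fitted mixture, in the worst case over the densities and the true coefficients. For every $a>0$ and every sample size $n\ge\lambda_0(a)m$ we determine both risks up to factors depending only on $a$. The variational estimator attains the minimax rate $m/n$ if $a\ge1/2$, whereas for $a<1/2$ the global variational optimum loses a factor $\log(n/m)$. With $\kappa=(m-1)(1-a)$, the exact posterior mean attains the minimax rate if $\kappa<1$, loses a factor $\log\log(n/m)$ if $\kappa=1$, and loses a factor $\log(n/m)$ if $\kappa>1$. Thus, when $a\ge1/2$ and $\kappa\ge1$, the approximation is rate optimal and exact Bayes is not. In that range we construct densities, depending on $n$, for which the variational estimator is consistent while the exact posterior concentrates at a wrong vertex of the simplex. When $\kappa>1$, every approximation whose Kullback–Leibler divergence from the posterior always stays below a small multiple of $m\log(n/m)$ inherits the logarithmic loss.

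## 1 Introduction

Variational Bayes [1] replaces a posterior distribution by a factorised one, and its theory has mostly asked how much is lost by doing so. For a mixture of known densities, Wang and Titterington [2] answered this with the densities and an interior true parameter held fixed. The variational estimator is then within $O(1/n)$ of the maximum likelihood estimator (MLE), but the variational covariance matrix is too small. Their analysis gives no control when the components are numerous, rare or nearly linearly dependent. Later general theories [3–5] give finite-sample bounds through prior mass conditions, which for $m$ mixing coefficients yield rates of order $m\log n/n$. Recently Compton et al. [6] showed that the optimal rate for arbitrary densities is $m/n$, removing the logarithm in earlier bounds such as [7]. Their estimators are built from covers of size exponential in $m$.

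In this paper we find the worst-case Hellinger risks of both the variational and the exact Bayes estimator under the prior $\mathcal D(a,\dots,a)$. Put $\kappa=(m-1)(1-a)$. For $n\ge\lambda_0(a)m$, and up to constants depending on $a$, the risks are as follows.

| Estimator | Range | Worst-case risk |
|---|---|---|
| Variational, any fixed point | $a\ge1/2$ | $m/n$ |
| Variational, global optimum | $a<1/2$ | $(m/n)\log(n/m)$ |
| Exact posterior mean | $\kappa<1$ | $m/n$ |
| Exact posterior mean | $\kappa=1$ | $(m/n)\log\log(n/m)$ |
| Exact posterior mean | $\kappa>1$ | $(m/n)\log(n/m)$ |

Consider $a=1/2$, the Jeffreys prior for the distribution of the labels. The variational estimator is rate optimal for every $m$. Exact Bayes is rate optimal for $m=2$, and loses an iterated logarithm for $m=3$ and a logarithm for $m\ge4$. For $1/2<a<1$ and $\kappa\ge1$ the separation also holds in Kullback–Leibler loss. We show further that, when $\kappa>1$, any sufficiently accurate approximation shares the defect of the posterior. The variational estimator can therefore be optimal only because it is sometimes a poor approximation.

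Zhang and Gao [5] observed in a Gaussian sequence model that a suitably restricted variational family can contract faster than the posterior. Here no family is designed for the purpose, since we use the standard factorisation. The offset of one half in the variational update is familiar [8], and phase transitions in the Dirichlet parameter have been studied for fixed true distributions [9–11]. Our lower bounds are related in spirit to the conflict between consistent model selection and minimaxity [12]. Logarithm-free likelihood bounds have also been obtained for nonparametric Gaussian mixtures [13].

## 2 The model, the approximation and the risk

Let $p_1,\dots,p_m$, with $m\ge2$, be arbitrary known densities, and let $\mathcal S$ be the simplex of probability vectors in $\mathbb R^m$. For any nonnegative vector $\theta$ write $p_\theta=\sum_s\theta_sp_s$. The data $y_1,\dots,y_n$ are a random sample from $p_{\theta^*}$, with $\theta^*\in\mathcal S$, and the likelihood is $L(\theta)=\prod_ip_\theta(y_i)$. We denote the prior $\mathcal D(a,\dots,a)$ and its density by $\pi$, and the exact posterior by $\Pi$. We put
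$$A=ma,\qquad\kappa=(m-1)(1-a).$$
Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $a$.

The variational approximation makes $\theta$ independent of the hidden labels. Let $r_{is}$ be the probability that it gives to label $s$ for observation $i$, and put $N_s=\sum_ir_{is}$. Starting from $\phi=(1/m,\dots,1/m)$, the algorithm of [2] alternates the steps
$$r_{is}=\frac{\phi_sp_s(y_i)}{p_\phi(y_i)},\tag{1}$$
$$q=\mathcal D(a+N_1,\dots,a+N_m),\qquad\phi_s=\exp\Big\{\int\log\theta_s\,dq\Big\}=e^{\psi(a+N_s)-\psi(n+A)},\tag{2}$$
where $\psi$ is the digamma function. The estimator is the mean $\tilde\theta$ of $q$. With $q$ as in (2), the variational objective is
$$\begin{aligned}F(r)&=\int\sum_{i,s}r_{is}\log\frac{\theta_sp_s(y_i)}{r_{is}}\,dq-\mathrm{KL}(q\|\pi)\\&=\sum_{i,s}r_{is}\log\frac{p_s(y_i)}{r_{is}}+\sum_s\log\frac{\Gamma(a+N_s)}{\Gamma(a)}-\log\frac{\Gamma(n+A)}{\Gamma(A)}.\end{aligned}\tag{3}$$
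It satisfies $F(r)\le\log\int L\,d\pi$. A global maximiser exists and is a fixed point of (1)–(2).

We shall use the inequalities
$$\psi(z)<\log z<\psi(z+\tfrac12),\qquad\psi'(z+\tfrac12)<1/z\qquad(z>0).\tag{4}$$
The first is standard. The others follow from
$$\psi(z+\tfrac12)-\log z=\int_0^\infty\Big\{\frac1u-\frac1{2\sinh(u/2)}\Big\}e^{-zu}\,du,$$
in which the integrand is positive.

Let $h^2(\theta,\theta')=1-\int\sqrt{p_\theta p_{\theta'}}$ and $h(\theta)=h(\theta^*,\theta)$. Then $h\le1$ satisfies the triangle inequality, and $h^2$ is convex in each argument. A *rule* $Q$ assigns, measurably, a distribution on $\mathcal S$ to the densities and the data. We define
$$R(Q)=\sup\mathbb E\,h^2\Big(\int\theta\,dQ\Big)\ \le\ \bar R(Q)=\sup\mathbb E\int h^2(\theta)\,dQ,$$
where the suprema are over $p_1,\dots,p_m$ and $\theta^*$. Upper bounds will be proved for $\bar R$ and lower bounds for $R$.

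Densities with disjoint supports give the multinomial model. The classical lower bound for that model, obtained from Assouad's lemma [14], gives a universal $c>0$ such that
$$R(Q)\ge cm/n\quad\text{for every rule }Q\text{ and all }n\ge m.\tag{5}$$

Finally, let $\hat\theta$ be an MLE. The *deficit* of $\theta$ is
$$\Delta(\theta)=\log L(\hat\theta)-\log L(\theta).$$
This function is convex, and it is nonnegative on $\mathcal S$.

## 3 A uniform inequality for the likelihood

We first show that a small deficit implies a small error, whatever the densities. The result has the form of the inequality of Wong and Shen [15], but needs no entropy condition. The proof combines concavity of the log-likelihood with the device of shrinking a convex set towards one of its points, as in [16] and [6, Theorem 2].

**Theorem 1.** *For any densities, any $\theta^*$ and any $t>0$, with probability at least $1-e^{-t}$,*
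$$nh^2(\theta)\le5\Delta(\theta)+39m+11t\qquad\text{for all }\theta\in\mathcal S.$$

*Proof.* Write $\Lambda(\theta)=L(\theta)/L(\theta^*)$ and fix $0<\varepsilon\le1$. The set $K=\{\theta\in\mathcal S:h(\theta)\le\varepsilon\}$ is convex. It has positive volume, since it contains $(1-\varepsilon^2)\theta^*+\varepsilon^2\mathcal S$. Let $\xi$ be uniform on $K$, put $\xi'=(\theta^*+\xi)/2$, and define
$$W=\mathbb E_\xi\big[\Lambda(\xi)^{1/2}\mathbf 1\{h(\xi)\ge\varepsilon/2\}\big],\qquad U=\mathbb E_\xi\big[\Lambda(\xi')^{-1}\big].$$
Since $\mathbb E\Lambda(\theta)^{1/2}=\{1-h^2(\theta)\}^n$, we have $\mathbb EW\le e^{-n\varepsilon^2/4}$. Also
$$\int\frac{p_{\theta^*}^2}{p_{\xi'}}=1+\int\frac{(p_{\theta^*}-p_\xi)^2}{2(p_{\theta^*}+p_\xi)}\le1+2h^2(\xi),$$
so that $\mathbb EU\le e^{2n\varepsilon^2}$.

Take any $\theta$ with $h(\theta)=\varepsilon$, and put $\theta_\xi=\frac{15}{16}\theta+\frac1{16}\xi'$. This point is uniform on a subset of $K$ of relative volume $32^{-(m-1)}$. By convexity,
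$$h^2(\theta,\theta_\xi)\le h^2(\theta,\xi')/16\le\varepsilon^2/4,$$
and so $h(\theta_\xi)\ge\varepsilon/2$. Concavity of $\log\Lambda$ and Jensen's inequality now give
$$32^{m-1}W\ge\mathbb E_\xi\Lambda(\theta_\xi)^{1/2}\ge\Lambda(\theta)^{15/32}\,\mathbb E_\xi\Lambda(\xi')^{1/32}\ge\Lambda(\theta)^{15/32}U^{-1/32}.$$

Let $M_\varepsilon=\sup\{\Lambda(\theta):h(\theta)=\varepsilon\}$, taken as zero if the set is empty. Raising the last inequality to the power $32/33$ and applying Hölder's inequality, we obtain
$$\mathbb EM_\varepsilon^{5/11}\le32^{m-1}(\mathbb EW)^{32/33}(\mathbb EU)^{1/33}\le32^{m-1}e^{-2n\varepsilon^2/11}.$$
Hence $\mathbb P(M_\varepsilon>e^{-n\varepsilon^2/5})\le32^{m-1}e^{-n\varepsilon^2/11}$.

Put $x=11(m\log32+t)\le39m+11t$ and $n\varepsilon_j^2=x+11j$ for $j=0,1,\dots$. With probability at least $1-e^{-t}$ we have $M_{\varepsilon_j}\le e^{-n\varepsilon_j^2/5}$ for all $j$. On this event, suppose that $nh^2(\theta)\ge x$, and choose $j$ with $\varepsilon_j\le h(\theta)<\varepsilon_{j+1}$. The segment from $\theta^*$ to $\theta$ contains a point $\theta'$ with $h(\theta')=\varepsilon_j$. Since $\log\Lambda$ is concave, vanishes at $\theta^*$ and is negative at $\theta'$,
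$$\Delta(\theta)\ge-\log\Lambda(\theta)\ge-\log\Lambda(\theta')\ge\{nh^2(\theta)-11\}/5.$$
The assertion follows, and it is trivial if $nh^2(\theta)<x$. $\square$

Integrating the tail bound and using $h\le1$, we have, for every rule $Q$,
$$n\,\mathbb E\int h^2\,dQ\le5\,\mathbb E\int\min(\Delta,n)\,dQ+39m+11.\tag{6}$$
The remaining upper bounds for Hellinger risk therefore reduce to deterministic bounds on the deficit.

## 4 Optimality of the variational Bayes estimator

In this section we take $a\ge1/2$. Let $q^{(j)}$ be the distribution (2) produced by the $j$th iteration.

**Theorem 2.** *Let $a\ge1/2$.*

*(i) For every data set, every fixed point of (1)–(2) satisfies $\int\Delta\,dq\le A$. Consequently, with probability at least $1-e^{-t}$,*
$$h^2(\tilde\theta)\le\int h^2\,dq\le\frac{5A+39m+11t}{n}.$$

*(ii) The same statements hold for the mixture $J^{-1}\sum_{j=1}^Jq^{(j)}$ and its mean, with $A$ replaced by $2A+(n/J)\log m$.*

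*Proof.* The function $\log p_\theta(y)$ is convex in $(\log\theta_1,\dots,\log\theta_m)$. Hence, for $q$ and $\phi$ related by (2),
$$\int\Delta\,dq\le\Delta(\phi).\tag{7}$$

Now let $\phi$ be any positive vector, and let $N^+$ and $\phi^+$ result from one iteration started at $\phi$. We use an inequality from the analysis of the EM algorithm [17, 18]. Put $\hat r_{is}=\hat\theta_sp_s(y_i)/p_{\hat\theta}(y_i)$. The likelihood equations give $\sum_i\hat r_{is}=n\hat\theta_s$. Applying Jensen's inequality for each $s$ with $\hat\theta_s>0$, we obtain
$$\Delta(\phi)=\sum_{s}\sum_i\hat r_{is}\log\frac{p_{\hat\theta}(y_i)}{p_\phi(y_i)}\le n\sum_s\hat\theta_s\log\sum_i\frac{p_s(y_i)}{np_\phi(y_i)}=n\sum_s\hat\theta_s\log\frac{N_s^+}{n\phi_s}.\tag{8}$$
Because $a\ge1/2$, (4) gives $\phi_s^+\ge N_s^+/(n+A)$. Since $n\log(1+A/n)\le A$, it follows that
$$\Delta(\phi)\le A+n\sum_s\hat\theta_s\log(\phi_s^+/\phi_s).\tag{9}$$
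At a fixed point the sum vanishes, and (i) follows from (7) and Theorem 1.

For (ii), add (9) over the iterates $\phi^{(0)},\dots,\phi^{(J)}$. The sums telescope. As $\phi_s^{(0)}=1/m$, $\phi_s^{(J+1)}\le1$ and $\Delta(\phi^{(0)})\ge0$, we get
$$\sum_{j=1}^J\Delta(\phi^{(j)})\le(J+1)A+n\log m.$$
Divide by $J$ and apply (7) and Theorem 1. $\square$

*Remark 1.* For $n\ge m$, part (ii) shows that $\lceil(n/m)\log m\rceil$ iterations attain the minimax rate. They require $O(n^2\log m)$ arithmetic operations and evaluations of $\psi$ and $\exp$.

For $a>1/2$ the optimal rate of [6] for the expected Kullback–Leibler loss is also attained. The proof is in Appendix B.

**Proposition 1.** *Let $a>1/2$ and $B=2+1/(a-\frac12)$. For any densities and any $\theta^*$, the estimator given by any fixed point satisfies*
$$\mathbb E\,\mathrm{KL}(p_{\theta^*}\|p_{\tilde\theta})\le\frac{A+B(B+1)m}{n+1}.$$

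## 5 Upper bounds for the exact posterior distribution

We need an expansion of the objective (3). By Stirling's formula, uniformly in $x\ge0$,
$$\log\Gamma(a+x)=x\log x-x+(a-\tfrac12)\log(1+x)+O(1).$$
Therefore
$$F(r)=c_n+\ell(r)+(a-\tfrac12)\sum_s\log(1+N_s)+O(m),\tag{10}$$
where
$$c_n=n\log n-n-\log\frac{\Gamma(n+A)}{\Gamma(A)},\qquad\ell(r)=\sum_{i,s}r_{is}\log\frac{N_sp_s(y_i)}{nr_{is}}.$$
Jensen's inequality gives $\ell(r)\le\log L(N/n)$. Equality holds for $r=\hat r$, and also when all observations are allocated to one component.

**Theorem 3.** *Let $n\ge\max(m,16)$. The following hold for every data set.*

*(i) If $a\ge1$, then $\int\Delta\,d\Pi\le A-1$.*

*(ii) If $0<\kappa<1$, then $\int\Delta\,d\Pi\le C$. If $\kappa=1$, then $\int\min(\Delta,n)\,d\Pi\le C\log\log n$.*

*(iii) If $a<1$, then $\int\Delta\,d\Pi\le Cm\log(1+n/m)$. The same bound holds with $\Pi$ replaced by the distribution $q$ at any global maximiser of $F$.*

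*Proof.* (i) For $0<\delta<1$ let $\theta_\delta=(1-\delta)\theta+\delta\hat\theta$. Then $\Delta(\theta_\delta)\le(1-\delta)\Delta(\theta)$ and $\pi(\theta_\delta)\ge(1-\delta)^{A-m}\pi(\theta)$. The map $\theta\mapsto\theta_\delta$ sends $\mathcal S$ into itself and has Jacobian $(1-\delta)^{m-1}$. Thus
$$\int e^{-\Delta}\,d\pi\ge(1-\delta)^{A-1}\int e^{-(1-\delta)\Delta}\,d\pi,$$
that is, $\int e^{\delta\Delta}\,d\Pi\le(1-\delta)^{-(A-1)}$. Apply Jensen's inequality and let $\delta\to0$.

(ii) Here $a<1$ and $m\le1+1/(1-a)$, so that constants depending on $m$ are bounded in terms of $a$. Use polar coordinates $\theta(\rho)=(1-\rho)\hat\theta+\rho u$, where $0<\rho<1$ and $u$ is the point at which the ray leaves $\mathcal S$. Given $u$, the posterior density of $\rho$ is proportional to
$$f(\rho)=\rho^{m-2}e^{-\Delta(\theta(\rho))}\prod_s\theta_s(\rho)^{a-1}.$$

Let $\rho/4\le\rho'\le\rho/2$. Every coordinate satisfies $\theta_s(\rho)\ge(1-\rho)\theta_s(\rho')$. At least one coordinate has $u_s\ge\hat\theta_s$, and for that one $\theta_s(\rho)\ge\theta_s(\rho')$. By convexity, $\Delta(\theta(\rho'))\le\Delta(\theta(\rho))/2$. Together these give
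$$e^{\Delta(\theta(\rho))/2}f(\rho)\le4^{m-2}(1-\rho)^{-\kappa}f(\rho').$$
Average over $\rho'$ and integrate over $\rho\le1-\delta$. After interchanging the integrals, $f(\rho')$ is multiplied by at most
$$4^{m-1}\int_{2\rho'}^{4\rho'}\mathbf 1\{\rho\le1-\delta\}\frac{d\rho}{\rho(1-\rho)^\kappa}\le4^m\Big(1+\int_\delta^1v^{-\kappa}\,dv\Big)=:B_\delta.$$
Hence $\int_{\rho\le1-\delta}e^{\Delta/2}\,d\Pi\le B_\delta$, and by Jensen's inequality
$$\int_{\rho\le1-\delta}\Delta\,d\Pi\le2\log(1+B_\delta).$$
For $\kappa<1$ we take $\delta=0$.

For $\kappa=1$ we take $\delta=n^{-3}$, so that $B_\delta\le C\log n$. In this case $m\ge3$ and $a\ge1/2$. Since some $u_s$ is zero, $\rho>1-\delta$ implies $\min_s\theta_s<\delta$. Conditioning on the labels shows that each $\theta_s$ is, under $\Pi$, stochastically larger than a $\mathrm{Beta}(a,\beta)$ variable with $\beta=n+A-a\le2n$. As $\Gamma(a+\beta)\le\beta^a\Gamma(\beta)$,
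$$\Pi(\theta_s<\delta)\le\frac{(\beta\delta)^a}{\Gamma(1+a)}\le\frac3n.$$
The region $\rho>1-\delta$ therefore contributes at most $3m$ to $\int\min(\Delta,n)\,d\Pi$.

(iii) This is essentially the regret bound for Dirichlet mixtures [19]. We have
$$\int\log L\,d\Pi=\log\int L\,d\pi+\mathrm{KL}(\Pi\|\pi)\ge F(\hat r).$$
At a global maximiser $r$, the first line of (3) gives $\int\log L\,dq\ge F(r)\ge F(\hat r)$. Both expected deficits are thus at most $\log L(\hat\theta)-F(\hat r)$. By (10) this is at most
$$-c_n+\tfrac m2\log(1+n/m)+Cm.$$
Finally, since $A<m$,
$$\frac{\Gamma(n+A)}{\Gamma(A)}\le n!\binom{n+m-1}{m-1}\le e\sqrt n\Big(\frac ne\Big)^n\{e(1+n/m)\}^m,$$
whence $-c_n\le Cm\log(1+n/m)$. $\square$

*Remark 2.* Expansion (10) suggests why the two thresholds differ. The coefficient $a-\frac12$ is the sum of $a-1$, from the prior density, and $\frac12$, from the square root of the determinant of the variational covariance matrix. That matrix is the inverse of the complete-data information, and it is the one shown in [2] to be too small. Its determinant is proportional to $\prod_s\theta_s$ whatever the densities, so for $a\ge1/2$ it always offsets the singularities of the prior. The exact posterior has no such protection.

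## 6 A mixture on which the exact posterior fails

Put $k=m-1$ and $\lambda=n/k$. Let $V>0$ be such that $\varepsilon=\sqrt{V/n}\le1/2$. An observation is a pair $y=(z,\sigma)\in\{1,\dots,k\}\times\{-1,1\}$, and we take
$$p_s(z,\sigma)=\tfrac12\mathbf 1\{z=s\}\ \ (s\le k),\qquad p_m(z,\sigma)=\frac{1+\varepsilon\sigma}{2k},\qquad\theta^*=\Big(\frac1{2k},\dots,\frac1{2k},\frac12\Big).\tag{11}$$
The last density is close to the average of the others. Nevertheless the densities are linearly independent and $\theta^*$ is an interior point.

Write $\mu_s=\theta_s+\theta_m/k$ for $s\le k$. Under $p_\theta$, the variable $z$ has distribution $\mu$ and $\sigma$ has mean $\varepsilon\theta_m$. If $d$ is the total variation distance between $p_\theta$ and $p_{\theta^*}$, then $d\le\sqrt2\,h(\theta)$, and so
$$\|\theta-\theta^*\|_1\le\sum_{s\le k}|\mu_s-1/k|+2|\theta_m-\tfrac12|\le2d+4d/\varepsilon\le8h(\theta)/\varepsilon.\tag{12}$$

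The likelihood factorises as $L=2^{-n}L_1L_2$, with
$$L_1(\theta)=\prod_{s\le k}\mu_s^{n_s},\qquad L_2(\theta)=\prod_i(1+\varepsilon\sigma_i\gamma_{z_i}).$$
Here $n_s=\#\{i:z_i=s\}$ and $\gamma_s=\theta_m/(k\mu_s)\in[0,1]$, with $0/0=0$. Let
$$T_s=\sum_{i:z_i=s}\sigma_i,\qquad X=\sum_{s\le k}\frac{(n_s-\lambda)^2}{\lambda},\qquad\mathcal E=\Big\{X\le V,\ \sum_{s\le k}|T_s|\le n\varepsilon\Big\}.$$
We have $\mathbb EX\le k$, $\mathbb ET_s=\lambda\varepsilon/2$ and $\mathbb E(\sum_s|T_s-\mathbb ET_s|)^2\le kn$. Markov's inequality then gives
$$\mathbb P(\mathcal E)\ge1-5k/V.\tag{13}$$
Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, on $\mathcal E$ we have
$$|\log L_2(\theta)|\le\varepsilon\sum_s|T_s|+n\varepsilon^2\le2V\qquad\text{for all }\theta\in\mathcal S.\tag{14}$$

For $\kappa\ge1$ we choose
$$V=\tfrac1{10}\log\log\lambda\quad\text{if }\kappa=1,\qquad V=\tfrac1{20}(\kappa-1)\log\lambda\quad\text{if }\kappa>1.\tag{15}$$
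In the first case $k=1/(1-a)$ is fixed. In the second, $(\kappa-1)/k=1-a-1/k$ is bounded away from zero over the integers $k>1/(1-a)$, so $V\asymp m\log\lambda$. Thus $V/m\to\infty$ and $\varepsilon\to0$ as $\lambda\to\infty$, uniformly in $m$.

**Theorem 4.** *Let $\kappa\ge1$ and $0<\eta<1$, and consider the mixture (11) with $V$ given by (15). The following hold if $\lambda\ge\lambda_0(a,\eta)$.*

*(i) On the event $\mathcal E$, which has probability at least $1-5k/V$,*
$$\Pi(\theta_m\le1-\eta)\le e^{-2V}.$$

*(ii) If also $a\ge1/2$, every fixed point of (1)–(2) satisfies*
$$\mathbb E\int\|\theta-\theta^*\|_1^2\,dq\le3200\,m/V.$$

As $n/m\to\infty$, therefore, the exact posterior concentrates at the vertex $\theta_m=1$, although $\theta_m^*=1/2$. For $a\ge1/2$ the variational posterior concentrates at $\theta^*$.

*Proof.* Part (ii) follows from (12), (6) and Theorem 2, since $5A+39m+11\le50m$.

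In proving (i) we allow $C$ to depend on $\eta$. Let $\Pi_1$ be the distribution proportional to $L_1\pi$. By (14), on $\mathcal E$ we have $\Pi\le e^{4V}\Pi_1$.

Take $\theta\sim\Pi_1$ and, independently, $G\sim\mathrm{Gamma}(n+A,1)$. Since $L_1$ is homogeneous of degree $n$, the vector $x=G\theta$ has density proportional to
$$\prod_{s\le m}x_s^{a-1}e^{-x_s}\prod_{s\le k}(x_s+x_m/k)^{n_s}.$$
Integrating out $x_1,\dots,x_k$ shows that $\tau=x_m/k$ has density proportional to $\tau^{a-1}\prod_{s\le k}f_\tau(n_s)$, where
$$f_\tau(j)=\int_0^\infty\mathrm{Po}(j;\tau+x)\,x^{a-1}\,dx,\qquad\mathrm{Po}(j;\mu)=e^{-\mu}\mu^j/j!.$$
In Appendix A we prove that, for $\lambda\ge16$,
$$\prod_{s\le k}f_\tau(n_s)\le C^k\lambda^{-\kappa}e^{X}\qquad\text{if }\tau\le(1-\eta/2)\lambda,\tag{16}$$
$$\prod_{s\le k}f_\tau(n_s)\ge C^{-k}(\lambda-\tau)^{-\kappa}e^{-2X}\qquad\text{if }\lambda/2\le\tau\le\lambda-\sqrt\lambda.\tag{17}$$
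Use (16) and $\int_0^\lambda\tau^{a-1}\,d\tau=\lambda^a/a$ to bound the mass of the first region. Use (17) and $\tau^{a-1}\ge\lambda^{a-1}$ to bound the normalising constant from below. This gives, for fixed data,
$$\mathbb P\{\tau\le(1-\eta/2)\lambda\}\le\frac{C^ke^{3X}}{I},\qquad I=\int_{\lambda^{-1/2}}^{1/2}u^{-\kappa}\,du.$$
If $\kappa=1$, then $I\ge\frac14\log\lambda$. If $\kappa>1$, integration up to $2\lambda^{-1/2}$ gives $I\ge2^{-\kappa}\lambda^{(\kappa-1)/2}$. In either case $I\ge4^{-k}e^{10V}$.

The median of a gamma distribution does not exceed its mean, so $G\le n+A$ with probability at least $1/2$. If this occurs and $\theta_m\le1-\eta$, then
$$\tau\le(1-\eta)(\lambda+2)\le(1-\eta/2)\lambda$$
for large $\lambda$. By the independence of $G$ and $\theta$, on $\mathcal E$ we obtain
$$\Pi(\theta_m\le1-\eta)\le2e^{4V}C^ke^{3X}/I\le C^ke^{-3V}.$$
This is at most $e^{-2V}$ once $V/k$ is large. $\square$

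The same mixture shows that the condition $a\ge1/2$ in Theorem 2 cannot be relaxed.

**Proposition 2.** *Let $a<1/2$, $m\ge2$ and $b=\frac12-a$, and take $V=(bk/20)\log\lambda$ in (11). If $\lambda\ge\lambda_0(a)$, then on $\mathcal E$ every global maximiser of $F$ has $\|\tilde\theta-\theta^*\|_1>1/16$.*

*Proof.* Let $v$ be the vertex $\theta_m=1$. For any $\theta\in\mathcal S$,
$$\log\frac{L_1(\theta)}{L_1(v)}\le\sum_{s\le k}n_s\log\frac{n_s}{\lambda}\le X.$$
By (14), on $\mathcal E$ we therefore have $\log\{L(\theta)/L(v)\}\le5V$. Comparing a global maximiser with the allocation of all observations to component $m$, we obtain from (10) that
$$b\sum_s\log(1+N_s)\le b\log(1+n)+5V+Cm.\tag{18}$$

Suppose that $\|\tilde\theta-\theta^*\|_1\le1/16$. Since $\|\tilde\theta-N/n\|_1\le2A/(n+A)$, we have $\|N/n-\theta^*\|_1\le1/8$ for large $\lambda$. Then $N_m\ge3n/8$, and at least $k/2$ of the other counts are at least $\lambda/4$. Substitution in (18) gives $(bk/2)\log\lambda\le(bk/4)\log\lambda+Cm$, which is false for large $\lambda$. $\square$

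## 7 Comparison of the worst-case risks

We can now state the main result.

**Theorem 5.** *For every $a>0$ there is a $\lambda_0(a)$ such that the following hold for all $m\ge2$ and $n\ge\lambda_0(a)m$, with constants depending only on $a$.*

*(i) Let $q$ be given by any fixed point if $a\ge1/2$, and by any global maximiser of $F$ if $a<1/2$. Then*
$$R(q)\asymp\bar R(q)\asymp\frac mn\times\begin{cases}1,&a\ge1/2,\\ \log(n/m),&a<1/2.\end{cases}$$

*(ii) The exact posterior satisfies*
$$R(\Pi)\asymp\bar R(\Pi)\asymp\frac mn\times\begin{cases}1,&\kappa<1,\\ \log\log(n/m),&\kappa=1,\\ \log(n/m),&\kappa>1.\end{cases}$$

*(iii) If $\kappa>1$, there is a $c>0$ such that any rule satisfying $\mathrm{KL}(Q\|\Pi)\le cm\log(n/m)$, for all densities and data sets, has $R(Q)\ge c(m/n)\log(n/m)$.*

*Proof.* The upper bounds follow from (6) and Theorems 2 and 3. The lower bounds of order $m/n$ are (5). For $a<1/2$, Proposition 2, (12) and (13) give $R(q)\ge cV/n$ with $V\asymp m\log(n/m)$.

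Now let $\kappa\ge1$, and apply Theorem 4 with $\eta=1/8$. Suppose that $\mathrm{KL}(Q\|\Pi)\le V/5$, which includes the case $Q=\Pi$. Put $D=\{\theta_m\le7/8\}$. The data processing inequality, applied to the indicator of $D$, gives on $\mathcal E$
$$Q(D)\le\frac{\mathrm{KL}(Q\|\Pi)+\log2}{\log\{1/\Pi(D)\}}\le\frac{V/5+\log2}{2V}\le\frac17$$
for large $\lambda$. The mean of $\theta_m$ under $Q$ is then at least $3/4$. The mean of $Q$ is thus at $\ell_1$ distance at least $1/2$ from $\theta^*$, and by (12) its loss is at least $\varepsilon^2/256$. Since $\mathbb P(\mathcal E)\ge1/2$ for large $\lambda$, we conclude that $R(Q)\ge V/(512n)$. With (15), this proves (iii) and the remaining lower bounds in (ii). $\square$

*Remark 3.* Since $\mathrm{KL}\ge2h^2$, all the lower bounds hold for Kullback–Leibler loss as well. By Proposition 1, the variational estimator is rate optimal for that loss when $1/2<a<1$ and $\kappa\ge1$, while the exact Bayes predictive density is not.

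## 8 Conclusion

We have determined the orders of the worst-case Hellinger risks of variational and exact Bayes estimation of mixing coefficients, under every symmetric Dirichlet prior. For $m\ge3$, the variational estimator is rate optimal for every prior for which exact Bayes is, and also for $1/2\le a\le1-1/(m-1)$. For $m=2$ and $a<1/2$ the comparison is reversed.

These are worst-case statements. The unfavourable densities depend on $n$, so there is no conflict with the fixed-model asymptotics of [2]. We make no claim that the variational estimator is better at every parameter value, and its interval estimates remain too narrow in general. The results do show that closeness to the posterior and quality as an estimator can be incompatible aims, even in this simplest of latent variable models.

## Appendix A

We prove (16) and (17). Recall that $a<1$ and $\lambda\ge16$.

Let $\tau\le(1-\eta/2)\lambda$. Since $\int_0^\infty\mathrm{Po}(j;\mu)\,d\mu=1$, the range $x\ge\eta\lambda/4$ contributes at most $(\eta\lambda/4)^{a-1}$ to $f_\tau(j)$. In the remaining range $\mu=\tau+x\le(1-\eta/4)\lambda$, and we claim that
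$$\mathrm{Po}(j;\mu)\le\frac{64}{\eta^2\lambda}\,e^{(j-\lambda)^2/\lambda}.$$
If $|j-\lambda|\le\eta\lambda/8$, then $j-\mu\ge\eta\lambda/8$ and the claim follows from Chebyshev's inequality. Otherwise the right-hand side exceeds one. Integrating against $x^{a-1}$, we find that
$$f_\tau(j)\le C\lambda^{a-1}e^{(j-\lambda)^2/\lambda},$$
and multiplication over $s$ gives (16).

Now let $w=\lambda-\tau\in[\sqrt\lambda,\lambda/2]$, and restrict the integral to $w\le x\le w+\sqrt\lambda$. There $x^{a-1}\ge(2w)^{a-1}$ and $\lambda\le\mu\le\lambda+\sqrt\lambda$. We use the inequalities $j!\le e\sqrt{j+1}\,(j/e)^j$ and
$$j\log(j/\mu)-j+\mu\le\frac{(j-\mu)^2}{\mu}\le\frac{2(j-\lambda)^2}{\lambda}+2.$$
They give
$$f_\tau(j)\ge e^{-3}(2w)^{a-1}\sqrt{\frac{\lambda}{j+1}}\;e^{-2(j-\lambda)^2/\lambda}.$$
The arithmetic–geometric mean inequality gives $\prod_s(n_s+1)\le(2\lambda)^k$, and (17) follows.

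## Appendix B

We prove Proposition 1 by a leave-one-out argument, of the kind used for exp-concave losses in [20]. Put $b=a-\frac12$. For $N\ge0$ let $x=e^{\psi(a+N)}$ and $g(x)=N/x$. By (4),
$$N\le x\le a+N,\qquad g'(x)=\frac{1/\psi'(a+N)-N}{x^2}\ge\frac b{x^2}.$$

Take a sample of size $n+1$ and a fixed point for it, with probabilities $r_j=(r_{j1},\dots,r_{jm})^\top$ and $x_s=e^{\psi(a+N_s)}$. Let $x^{(i)}$ and $\tilde\theta^{(i)}$ correspond to the fixed point chosen when $y_i$ is omitted. The fixed point equations are
$$\sum_j\frac{p_s(y_j)}{p_x(y_j)}=g(x_s),\qquad\sum_{j\ne i}\frac{p_s(y_j)}{p_{x^{(i)}}(y_j)}=g(x_s^{(i)}).$$
Fix $i$, and put $\delta_s=1-x_s^{(i)}/x_s$ and $u_j=r_j^\top\delta=1-p_{x^{(i)}}(y_j)/p_x(y_j)$. Subtract the two equations, multiply by $x_s-x_s^{(i)}$ and sum over $s$. The bound on $g'$ yields
$$b\sum_s\frac{\delta_s^2}{1-\delta_s}+\sum_{j\ne i}\frac{u_j^2}{1-u_j}\le u_i<1.$$
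It follows that $u_i\ge0$ and that every $1-\delta_s$ lies in $[1/B,B]$. The same is then true of every $1-u_j$, which is an average of these numbers.

Let $M=bI_m+\sum_jr_jr_j^\top$. Since $u_i^2\le u_i$, the last display gives $\delta^\top M\delta\le(B+1)u_i$. By the Cauchy–Schwarz inequality, $u_i\le(B+1)r_i^\top M^{-1}r_i$. Also $-\log(1-u_i)\le Bu_i$ and $\sum_ir_i^\top M^{-1}r_i\le m$. Therefore
$$\sum_i\log\frac{p_x(y_i)}{p_{x^{(i)}}(y_i)}\le B(B+1)m.$$

Inequality (8), applied to the full sample with $\phi=x$, together with $N_s\le x_s$, gives
$$\sum_i\log\frac{p_{\theta^*}(y_i)}{p_x(y_i)}\le-(n+1)\log(n+1).$$
Finally $\tilde\theta^{(i)}\ge x^{(i)}/(n+A)$ coordinatewise, so that
$$\sum_i\log\frac{p_{\theta^*}(y_i)}{p_{\tilde\theta^{(i)}}(y_i)}\le B(B+1)m+(n+1)\log\frac{n+A}{n+1}\le B(B+1)m+A.$$
Each term on the left has expectation $\mathbb E\,\mathrm{KL}(p_{\theta^*}\|p_{\tilde\theta})$, which proves the proposition.
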